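\documentclass[runningheads]{llncs}
\usepackage{amssymb}
\usepackage{amsmath}

\begin{document}

\title{PPAD-Hardness of Polynomially Approximate EF1 with Fractional Pareto Efficiency for Additive Bads}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Approximate EF1 and Fractional Efficiency for Bads}
\institute{}
\maketitle

\begin{abstract}
We study the division of indivisible bads among $n$ agents with additive valuations. Some allocation is always both envy free up to one bad and fractionally Pareto efficient. The best known polynomial algorithm that keeps this efficiency violates the envy condition by a factor of $n/2$, while hardness was known for a factor of $1+1/n$. We prove that, for every fixed $\varepsilon\in(0,1/4]$, it is PPAD-complete to compute a fractionally Pareto efficient allocation that is envy free up to one bad within a factor of $n^{1/4-\varepsilon}$. This holds even with $O(n\log n)$ bads whose disvaluations are powers of two between $1$ and $n^7$. It remains true if fractional efficiency is relaxed by a factor of $1+n^{-20}$. Hence no constant factor is attainable in polynomial time unless PPAD is tractable. By comparison, a factor of $2$ is known to be tractable once two bads may be removed.
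\end{abstract}

\section{Introduction}

When indivisible items are shared among agents, we usually want the outcome to be both fair and efficient. The items may be \emph{goods} (e.g.\ donated food) or \emph{bads} (e.g.\ night shifts). The usual fairness requirement is that each agent's envy disappears after one item is removed. Following Aleksandrov \cite{aleksandrov}, we call this EF1 for goods and 1EF for bads. The usual efficiency requirement is Pareto efficiency (PE). Checking PE is intractable, so algorithms typically aim for \emph{fractional} Pareto efficiency (fPE). This is a form of welfare efficiency: an allocation is fPE iff it maximizes some positively weighted sum of the valuations.

Aleksandrov \cite{aleksandrov} asked which guarantees and algorithms carry over from goods to bads. He observed that negating the valuations turns EF1 into 1EF when the agents are identical, but not in general. He also conjectured that computing a 1EF and PE allocation is intractable. Much has been learned since. For goods, EF1 and fPE can now be achieved in polynomial time (see \cite[Sect.~1]{shah}). For bads, a 1EF and fPE allocation always exists \cite{mahara}, but computing one is PPAD-complete when the number $n$ of agents is part of the input \cite{shah}.

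How large is this difference between goods and bads? Say that an allocation is $\alpha$-1EF if each agent, after removing one of her bads, finds her bundle at most $\alpha$ times as bad as any other bundle. In combination with fPE, the factor $\alpha=1+1/n$ is PPAD-hard and the factor $\alpha=n/2$ is tractable \cite{shah}. There are reasons to hope for a constant. A factor of $2$ is tractable if two bads may be removed. A constant factor is also tractable if fPE is relaxed by any fixed factor above $1$ \cite{shah}.

We show that this hope fails. With additive valuations and any fixed $\varepsilon\in(0,1/4]$, \emph{computing an $n^{1/4-\varepsilon}$-1EF and fPE allocation is PPAD-complete} (Theorem~\ref{thm:main}). Unless PPAD is tractable, the best factor attainable in polynomial time is therefore $n^{\Theta(1)}$ for bads, whereas it is $1$ for goods. Our instances have polynomially bounded valuations, so the result also rules out pseudo-polynomial algorithms. It further survives an inverse-polynomial relaxation of fPE (Corollary~\ref{cor:approx}). We make no claim about the weaker, integral notion PE.

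The proof has two parts. We first reduce a PPAD-hard circuit problem to one without negations. We then simulate each node of the circuit by a large team of agents in which all members but one receive an enormous bad. The team can absorb a great deal of additional work, and yet its one remaining member is envied unless she finds enough work herself. This lets us pass a signal in one direction, from a node to its successors, even when every envy comparison is off by a polynomial factor.

\section{Related work}

EF1 goes back to \cite{lipton,budish}, and its version for bads is studied in \cite{aleksandrov,aziz}. For additive goods, maximum Nash welfare gives EF1 and PE \cite{caragiannis}, and EF1 is also compatible with fPE \cite{barman}. For bads, no welfarist rule has a similar guarantee \cite{eckart}. Polynomial algorithms for 1EF and fPE are known in special cases, e.g.\ with two valuation levels \cite{ebadian,gmq22}. For general additive bads, Garg, Murhekar and Qin \cite{gmq25} obtained $(n-1)$-1EF and fPE by rounding a market equilibrium. Mahara \cite{mahara} proved that the factor $1$ is always attainable.

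The work closest to ours is by Shah \cite{shah}. It shows that exact 1EF and fPE is in PPAD. It proves hardness for an envy factor of $1+1/n$, an efficiency factor of $1+n^{-4}$ and any fixed number of removals. It also gives the algorithms mentioned above. We borrow several ideas from that reduction. It too starts from \textsc{Pure-Circuit} \cite{dfhm}, stores values in the weights of groups relative to a reference group, constrains these weights with large bads, and uses one comparison agent per threshold. Auxiliary agents were used earlier to link envy to prices in matching markets \cite{trobst}. However, the signals in \cite{shah} are tiny perturbations of nearly equal workloads, which a constant envy factor erases. Moreover, a construction that tolerates two removals cannot give hardness at factor $2$, unless PPAD is tractable. Our teams rely on there being exactly one removal.

To eliminate negations, we adapt Berkowitz's method for slice functions \cite{berkowitz} to three-valued circuits with feedback. It plays the role of the averaging term that makes the workloads monotone in \cite{shah}. Trees of purification gates come from \cite{dfhm}.

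\section{Preliminaries}

An instance has a set $N$ of $n$ agents and a set $O$ of $m$ indivisible bads, all listed explicitly. Each agent $i$ has an additive valuation $u_i\leq 0$. We work with her \emph{disvaluation} $d_i=-u_i$, and suppose that $d_i(o)$ is a positive rational for each $o\in O$. An \emph{allocation} $A=(A_1,\ldots,A_n)$ is a partition of $O$. A \emph{fractional allocation} may split each bad among the agents, and disvaluations extend to it linearly. Logarithms are to base $2$.

\begin{definition}[$\alpha$-1EF allocation]
For $\alpha\geq 1$, an allocation $A$ is \emph{$\alpha$-1EF} iff, for all $i,j\in N$ with $A_i\neq\emptyset$, some $o\in A_i$ satisfies $d_i(A_i\setminus\{o\})\leq\alpha\, d_i(A_j)$.
\end{definition}

\begin{definition}[fPE and $\beta$-fPE allocation]
An allocation $A$ is \emph{fPE} iff no fractional allocation $Z$ has $d_i(Z_i)\leq d_i(A_i)$ for all $i$, with at least one strict inequality. For $\beta>1$, it is \emph{$\beta$-fPE} iff no fractional allocation $Z$ has $\beta\, d_i(Z_i)<d_i(A_i)$ for all $i$.
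\end{definition}

We use the standard characterization of fPE by weights in the following form. The proof is in the appendix.

\begin{remark}\label{rem:weights}
Suppose that all disvaluations are integer powers of two. An allocation $A$ is fPE iff there are integers $(y_i)_{i\in N}$ such that
\begin{equation}\label{eq:support}
2^{y_i}d_i(o)\leq 2^{y_j}d_j(o)\qquad\text{for all } i,j\in N \text{ and } o\in A_i.
\end{equation}
Such integers can be computed from $A$ in polynomial time.
\end{remark}

\section{Circuits}

A \emph{circuit} has a set $V$ of nodes and a set of gates. It may contain cycles, and a node may feed any number of gates. An \emph{assignment} gives each node a value in $\{0,1,\bot\}$. We call $0$ and $1$ \emph{pure}. We use four types of gates.

\begin{itemize}
\item \textsc{And}: the output is $1$ if both inputs are $1$, and it is $0$ if some input is $0$.
\item \textsc{Or}: the output is $1$ if some input is $1$, and it is $0$ if both inputs are $0$.
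\item \textsc{Nor}: the output is $1$ if both inputs are $0$, and it is $0$ if some input is $1$.
\item \textsc{Purify}: there are one input and two outputs. Both outputs are $1$ if the input is $1$, and both are $0$ if the input is $0$. At least one output is always pure.
\end{itemize}

In \textsc{Pure-Circuit}, each node is the output of exactly one \textsc{Nor} or \textsc{Purify} gate. The task is to find an assignment that satisfies all gates. This problem is PPAD-complete \cite{dfhm}.

For \textsc{And}, \textsc{Or} and \textsc{Purify}, we call the conditions that force an output to be $1$ the \emph{$1$-rules}, and those that force it to be $0$ the \emph{$0$-rules}. The last condition of \textsc{Purify} is the \emph{purity rule}.

\begin{definition}[controlled circuit]\label{def:controlled}
A \emph{controlled circuit} has two distinct special nodes, a \emph{source} $s$ and a \emph{probe} $h$. The source is not the output of any gate. Each other node is the output of exactly one \textsc{And}, \textsc{Or} or \textsc{Purify} gate. Moreover, for each $b\in\{0,1\}$, every assignment that obeys the $b$-rules and gives $s$ the value $b$ also gives $h$ the value $b$. A \emph{solution} is an assignment that obeys all rules and gives $h$ the value $\bot$.
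\end{definition}

\begin{lemma}\label{lem:circuit}
\textsc{Pure-Circuit} reduces in polynomial time to finding a solution of a controlled circuit.
\end{lemma}

\begin{proof}
We use two building blocks. The first is a binary tree of \textsc{Purify} gates. If its root has a pure value $b$, then the $b$-rules give all leaves the value $b$. If all rules hold, then at most one leaf is $\bot$, because each gate has a pure output and everything below that output is pure.

The second is a \emph{threshold node}, which tests whether at least $t$ nodes of a given list are $1$. We obtain it from a sorting network of quadratic size, in which a comparator is one \textsc{And} gate and one \textsc{Or} gate. By induction along the network, the $1$-rules make this node $1$ if at least $t$ listed nodes are $1$. Likewise, the $0$-rules make it $0$ if fewer than $t$ listed nodes are different from $0$.

Take a \textsc{Pure-Circuit} instance with $q$ nodes, and let $M=2q+1$ and $T=qM+1$. Attach a tree with $M$ leaves to each original node. Add a source $s$, and attach to it a tree with $T$ leaves. Let $h$ test whether at least $T$ of all these leaves are $1$. For each original node $v$, let $\bar v$ test whether at least $T-q-1$ of the leaves outside the tree of $v$ are $1$. Keep the original \textsc{Purify} gates. Replace each \textsc{Nor} gate with inputs $a,b$ by an \textsc{And} gate with inputs $\bar a,\bar b$ and the same output.

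This circuit is controlled. If $s$ is $1$ and the $1$-rules hold, then at least $T$ leaves are $1$, so $h$ is $1$. If $s$ is $0$ and the $0$-rules hold, then at most $qM<T$ leaves differ from $0$, so $h$ is $0$.

Now consider a solution. At most $q+1$ leaves are $\bot$. As $h$ is $\bot$, the number of leaves with value $1$ lies between $T-q-1$ and $T-1$. If $v$ is $0$, then all these leaves are outside its tree, so $\bar v$ is $1$. If $v$ is $1$, then at most $(T-1-M)+q=T-q-2$ leaves outside its tree differ from $0$, so $\bar v$ is $0$. Hence the values of the original nodes satisfy all original gates.\qed
\end{proof}

\section{Fair division with bads}

We now turn a controlled circuit into a fair division instance. We then show that every efficient and approximately fair allocation of this instance reveals a solution of the circuit.

\subsection{The instance}

Fix a controlled circuit with node set $V$, and let $\nu=|V|\geq 2$. For a power of two $\gamma\geq 2$, to be chosen later, put
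\[
K=\gamma^4,\qquad c=5\log\gamma,\qquad \Lambda=2c+1,\qquad P=2\nu\Lambda,\qquad \alpha=\frac{\gamma}{32P}.
\]
We suppose throughout that $\alpha\geq 1$. In particular, $32P\leq\gamma$.

\subsubsection{Tests} Each node $v$ has one or two \emph{tests}, which are subsets of $V$. The output of an \textsc{And} gate with inputs $a,b$ has the test $\{a,b\}$. The output of an \textsc{Or} gate with inputs $a,b$ has the tests $\{a\}$ and $\{b\}$. Each output of a \textsc{Purify} gate with input $a$ has the test $\{a\}$. The source has the test $\emptyset$.

The \emph{threshold} $\theta_v$ is $2c+1$ if $v$ is the second output of a \textsc{Purify} gate, and $c+1$ otherwise. We also put $\sigma_s=1$, and $\sigma_v=\gamma^2$ for $v\neq s$.

\subsubsection{Agents} There is a \emph{team} for each $v\in V$, and one more team $z$. Each team has two \emph{workers} and $K$ \emph{porters}, numbered modulo $K$. For each $v\in V$ and $f\in\{0,\ldots,\Lambda\}$, there is also an \emph{inspector} $(v,f)$, who belongs to no team. The \emph{crew} of $v\in V$ consists of the two workers of $v$ and the inspectors $(v,f)$.

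Each agent $i$ has a \emph{floor} $f_i$. It is $f$ for the inspector $(v,f)$, and $0$ for all workers and porters.

\subsubsection{Bads} Each team has $K+1$ \emph{anchors}. An anchor has disvaluation $\gamma^7$ for the members of its team, and $2^{\Lambda}\gamma^7$ for everybody else.

All other bads are \emph{small}. They come in \emph{batches} of $K$ bads, numbered modulo $K$. Porter number $t$ of each team \emph{serves} the bads numbered $t$ and $t+1$ in each batch. A small bad $o$ has a \emph{size} $\sigma(o)$, and
\[
d_i(o)=\sigma(o)\,2^{-r_i(o)}.
\]
The \emph{rank} $r_i(o)$ is the maximum of $f_i$ and the entry for $i$ in the table below. It is $f_i$ if there is no such entry. An entry for a porter applies only to the two bads that she serves.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\setlength{\tabcolsep}{5pt}
\begin{tabular}{l|c|l|l}
batch & size & entries for non-porters & entries for porters\\ \hline
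pool & $\gamma^2$ & each non-porter $i$: $f_i+1$ & team $z$: $2$\\
reference & $\gamma$ & workers of $z$: $2$ & team $h$: $c+1$\\
$(v,I,k)$ & $\sigma_v$ & crew of $v$: $k$ & team $z$: $2$; teams $a\in I$: $\theta_v$
\end{tabular}
\end{center}

There are one pool batch and one reference batch. There is a \emph{test batch} $(v,I,k)$ for each $v\in V$, each test $I$ of $v$ and each $k\in\{2,\ldots,\Lambda\}$.

There are at most $2+2\nu(\Lambda-1)\leq P$ batches, and $\nu(\Lambda+3)+2\leq P$ non-porters. The total size of the small bads is thus at most $PK\gamma^2$. All disvaluations are powers of two.

\medskip
The idea is as follows. The anchors force all members of a team but one to have the same weight, which stores the value of the node. If the inputs of $v$ are high but $v$ is not, then its crew receives a whole test batch and is overloaded. If the inputs are low but $v$ is not, then the member without an anchor finds too little work. The inspectors turn both situations into envy. Test batches that the crew does not receive are spread thinly over porters, so they do not disturb the input teams.

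\subsection{1EF and Efficiency}

Let $A$ be an $\alpha$-1EF and fPE allocation. Take integers $y_i$ as in Remark~\ref{rem:weights}. For each team $v$, let $x_v$ be the minimum of $y_i$ over its members. We add a constant to all $y_i$ so that $x_z=2$. The \emph{bid} of agent $i$ for a small bad $o$ is $y_i-r_i(o)$. By \eqref{eq:support}, each small bad is held by an agent with the lowest bid.

There are fewer anchors than agents, so some bundle contains no anchor. Let $\mu$ be the \emph{minimum total size of a bundle without anchors}. Each agent $i$ has disvaluation at most $2^{-f_i}\mu$ for a bundle that attains this minimum. Hence, if $A_i\neq\emptyset$, then
\begin{equation}\label{eq:mu}
d_i(A_i\setminus\{o\})\leq\alpha\,2^{-f_i}\mu\qquad\text{for some } o\in A_i.
\end{equation}

We first show that $A$ has the intended shape.

\begin{lemma}\label{lem:shape}
The following statements hold.
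\begin{enumerate}
\item[(a)] Each bundle is non-empty and contains at most one anchor.
\item[(b)] Each agent $i$ has $y_i\geq f_i+1$.
\item[(c)] The holder $i$ of a small bad $o$ bids at most $0$ for it, and has $r_i(o)>f_i$.
\item[(d)] Each team $v$ holds its own anchors, and $1\leq x_v\leq\Lambda$. Exactly one of its members has no anchor. Each other member $i$ has $y_i=x_v$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $m>(\nu+2)K>n$. If a bundle were empty, then $\alpha$-1EF would leave at most one bad to each agent, which is impossible. Also, $\alpha\mu\leq\alpha PK\gamma^2<\gamma^7$. By \eqref{eq:mu}, nobody holds two anchors. This proves (a).

Call an anchor \emph{foreign} to each agent outside its team. We next prove an auxiliary claim.

\smallskip
\noindent $(*)$ \emph{If each small bad is held at a bid of at most $0$, then $x_v\leq\Lambda$ for each team $v$, and no agent $i$ with $y_i\geq 1$ holds a foreign anchor.}
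\smallskip

By \eqref{eq:support}, an agent $i$ who holds a foreign anchor of team $v$ has $y_i+\Lambda\leq x_v$. Hence a team with the largest $x_v$ holds no foreign anchor. One of its $K+2$ members therefore has no anchor, and she holds a small bad by (a). Her ranks are at most $\Lambda$, so $x_v\leq\Lambda$. Both parts of $(*)$ follow.

For (b), let $\delta=\min_i(y_i-f_i)$, and assume that $\delta\leq 0$. Some non-porter attains $\delta$. Indeed, suppose that a porter of team $v$ attains it. All agents have $y_i\geq\delta$, so the anchors of $v$ are held by $K+1$ distinct members of $v$ with $y_i=\delta$. One of them is a worker.

A non-porter who attains $\delta$ bids $\delta-1$ for the pool. Each porter bids at least $\delta$ for it; for team $z$ this holds because $x_z-2=0\geq\delta$. Hence the non-porters hold the whole pool, and one of them, say $i$, holds at least $K/P$ of its bads. At least $K/(2P)$ of these remain after a removal, each with disvaluation $\gamma^2 2^{-f_i-1}$. By \eqref{eq:mu},
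\[
\mu\geq\frac{\gamma^2K}{4P\alpha}=8\gamma K.
\]
On the other hand, an agent who attains $\delta$ bids at most $0$ for each small bad, so $(*)$ applies. Team $z$ thus holds no foreign anchor, and one of its members has no anchor at all. She has $y_i\geq 2$, so she holds only bads of rank $2$. If she is a worker, these belong to the reference batch. If she is a porter, there are at most two of them per batch. Hence $\mu\leq\max\{\gamma K,2P\gamma^2\}=\gamma K$. This contradiction proves (b).

By (b), each agent has $y_i+\Lambda>2$. The anchors of $z$ are therefore held by $K+1$ members of $z$, all with $y_i=2$. These include a worker, and at least one of any two porters. So somebody bids $0$ for each small bad. Together with (b), this gives (c). Now $(*)$ and (b) show that nobody holds a foreign anchor. Statement (d) follows from (a), (b), $(*)$ and \eqref{eq:support}.\qed
\end{proof}

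We call the member of a team who has no anchor \emph{idle}. We will use three consequences of Lemma~\ref{lem:shape}.

\begin{itemize}
\item An agent holds a small bad only if the table has an entry for her, and this entry is then her rank.
\item Each team $v$ has a worker with $y_i=x_v$. Each small bad is served by a porter of $v$ with $y_i=x_v$.
\item The small bads of a porter have total size at most $2P\gamma^2$. So, if $\mu>2P\gamma^2$, then the idle member of each team is a worker.
\end{itemize}

The next two lemmas show that high values propagate when $\mu$ is not too large, and that low values propagate when $\mu$ is not too small.

\begin{lemma}\label{lem:high}
Let $v\in V$ satisfy $\alpha\gamma\mu<\sigma_vK$. If some test $I$ of $v$ has $x_a\geq\theta_v$ for all $a\in I$, then $x_v=\Lambda$.
\end{lemma}

\begin{proof}
Let $x$ be the minimum of $y_i$ over the crew of $v$. We have $1\leq x\leq x_v\leq\Lambda$. Assume that $x<\Lambda$, and consider the batch $(v,I,x+1)$. Some crew member bids at most $-1$ for it. Everybody outside the crew bids at least $0$, because $x_z=2$, $x_a\geq\theta_v$ for $a\in I$, and Lemma~\ref{lem:shape}(b) holds. Hence the crew holds the whole batch. Some crew member $i$ holds at least $K/P$ of its bads, each at rank $x+1$. For each $o\in A_i$, we get
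\begin{equation}\label{eq:load}
d_i(A_i\setminus\{o\})\geq 2^{-x-1}\sigma_v\frac{K}{2P}.
\end{equation}

We claim that some agent $j$ satisfies
\begin{equation}\label{eq:target}
d_i(A_j)\leq 2^{2-x}(\alpha\mu+\sigma_v).
\end{equation}
If $x=1$, we take the owner of a bundle that attains $\mu$. If $x\geq 2$, we take the inspector $j=(v,x-2)$. She has $y_j\geq x$, so she bids at least $1$ for the pool. She thus holds only bads from test batches of $v$, at the ranks given in the table. Agent $i$ has at least the same ranks for them, so $d_i(A_j)\leq d_j(A_j)$. Each of these bads has disvaluation at most $2^{2-x}\sigma_v$ for $j$. Applying \eqref{eq:mu} to $j$ now gives \eqref{eq:target}.

By \eqref{eq:load}, \eqref{eq:target} and $\alpha$-1EF,
\[
\sigma_vK\leq 16P\alpha(\alpha\mu+\sigma_v)=\frac{\gamma}{2}(\alpha\mu+\sigma_v).
\]
As $\gamma\leq K$, this gives $\sigma_vK\leq\alpha\gamma\mu$, a contradiction.\qed
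\end{proof}

\begin{lemma}\label{lem:low}
Let $\mu>2P\gamma^2$ and $v\in V\setminus\{s\}$. If each test of $v$ contains a node $a$ with $x_a\leq\theta_v-c$, then $x_v=1$.
\end{lemma}

\begin{proof}
Assume that $x_v\geq 2$. The idle member $i$ of team $v$ is a worker. She bids at least $1$ for the pool, so she holds only bads from test batches of $v$. Consider one of these bads, from a batch $(v,I,k)$. Some porter of a team $a\in I$ bids $x_a-\theta_v\leq -c$ for it. Hence $k\geq y_i+c\geq x_v+c$. It follows that
\[
d_i(A_i)\leq 2^{-x_v-c}PK\gamma^2.
\]

Now consider the inspector $j=(v,x_v)$. She has $y_j\geq x_v+1$. If she held a bad from a batch $(v,I,k)$, then her rank for it would be $k$, and a worker of $v$ would bid $x_v-k<y_j-k$. Hence she holds only pool bads. Their total size is at least $\mu>2\gamma^2$, so at least one remains after a removal. It has disvaluation $2^{-x_v-1}\gamma^2$ for her.

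The ranks of $j$ for the bads in $A_i$ are at least those of $i$, so $d_j(A_i)\leq d_i(A_i)$. By $\alpha$-1EF,
\[
2^{-x_v-1}\gamma^2\leq\alpha\,2^{-x_v-c}PK\gamma^2.
\]
That is, $2^c\leq 2\alpha PK=\gamma^5/16$. This contradicts $2^c=\gamma^5$.\qed
\end{proof}

The reference batch links $\mu$ to the probe.

\begin{lemma}\label{lem:probe}
If $x_h>c+1$, then $\mu\geq 2PK$. If $\mu>2P\gamma^2$, then $x_h\geq c+1$.
\end{lemma}

\begin{proof}
Let $x_h>c+1$. Only workers of $z$ can then bid at most $0$ for the reference batch. One of them holds at least $K/2$ of its bads. At least $K/4$ of these remain after a removal, each with disvaluation $\gamma/4$. By \eqref{eq:mu}, $\mu\geq\gamma K/(16\alpha)=2PK$.

Let $\mu>2P\gamma^2$. The idle member of $z$ is then a worker. She bids at least $1$ for the pool, so she holds a bad from the reference batch. Her bid for it is at least $0$. Some porter of $h$ bids $x_h-c-1$ for the same bad. Hence $x_h\geq c+1$.\qed
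\end{proof}

We can now read off the circuit. Give a node $v$ the value $1$ if $x_v=\Lambda$, the value $0$ if $x_v=1$, and the value $\bot$ otherwise. The point of the next proof is that the circuit itself keeps $\mu$ in the range where Lemmas~\ref{lem:high} and~\ref{lem:low} both apply to all gates.

\begin{lemma}\label{lem:decode}
This assignment is a solution of the controlled circuit.
\end{lemma}

\begin{proof}
Each threshold satisfies $1\leq\theta_v-c$ and $\theta_v\leq\Lambda$. By Lemma~\ref{lem:high}, the $1$-rules hold whenever $\alpha\gamma\mu<\gamma^2K$. By Lemma~\ref{lem:low}, the $0$-rules hold whenever $\mu>2P\gamma^2$.

Assume first that $\mu\leq 2P\gamma^2$. Then $\alpha\gamma\mu\leq K/16$, so the $1$-rules hold. Lemma~\ref{lem:high} also applies to the source and its empty test, so $s$ has the value $1$. By Definition~\ref{def:controlled}, $h$ has the value $1$. Thus $x_h=\Lambda>c+1$, and Lemma~\ref{lem:probe} gives $\mu\geq 2PK>2P\gamma^2$. This is a contradiction.

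Hence $\mu>2P\gamma^2$, and the $0$-rules hold. By Lemma~\ref{lem:probe}, $x_h\geq c+1$, so $h$ does not have the value $0$. By Definition~\ref{def:controlled}, neither does $s$. That is, $x_s\geq 2$. The idle member of team $s$ is a worker who bids at least $1$ for the pool. She holds only bads of size $1$, and so
\[
\mu\leq PK.
\]
Lemma~\ref{lem:probe} now gives $x_h=c+1$, so $h$ has the value $\bot$. Moreover, $\alpha\gamma\mu\leq\gamma^2K/32$. Thus Lemma~\ref{lem:high} applies to each node other than $s$, and the $1$-rules hold.

It remains to check the purity rule. Consider a \textsc{Purify} gate with input $a$. If $x_a\geq c+1$, then its first output is $1$ by Lemma~\ref{lem:high}. Otherwise $x_a\leq(2c+1)-c$, and its second output is $0$ by Lemma~\ref{lem:low}.\qed
\end{proof}

\begin{theorem}\label{thm:main}
With additive valuations for bads and any fixed $\varepsilon\in(0,1/4]$, computing an $n^{1/4-\varepsilon}$-1EF and fPE allocation is PPAD-complete. It is PPAD-hard even if $m=O(n\log n)$ and all disvaluations are powers of two between $1$ and $n^7$.
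\end{theorem}

\begin{proof}
Computing a 1EF and fPE allocation of additive bads is in PPAD \cite[Theorem~1]{shah}. Such an allocation also solves our problem.

For hardness, take a controlled circuit produced by Lemma~\ref{lem:circuit}. We may suppose that $\varepsilon$ is rational, by decreasing it if necessary. Choose the least power of two $\gamma\geq 2$ with
\[
\gamma^{4\varepsilon}\geq 128\,\nu^2(10\log\gamma+1).
\]
For fixed $\varepsilon$, this $\gamma$ is polynomial in $\nu$, so we can build the instance in polynomial time. We have $\nu K\leq n\leq(\nu+1)K+P\leq 2\nu\gamma^4$, and therefore
\[
\alpha=\frac{\gamma}{64\nu\Lambda}\geq 2\nu\gamma^{1-4\varepsilon}\geq n^{1/4-\varepsilon}\geq 1.
\]
Each $n^{1/4-\varepsilon}$-1EF and fPE allocation is thus $\alpha$-1EF. By Remark~\ref{rem:weights} and Lemma~\ref{lem:decode}, it yields a solution of the circuit in polynomial time.

Finally, $m\leq n+PK\leq(1+2\Lambda)n=O(n\log n)$. Multiplying all disvaluations by $2^{\Lambda}$ changes neither fairness nor efficiency. It turns them into powers of two between $1$ and $2^{2\Lambda}\gamma^7=4\gamma^{27}\leq n^7$.\qed
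\end{proof}

\subsection{1EF and Approximate Efficiency}

For each fixed rational $\eta\in(0,1]$, a $(1+2/\eta)$-1EF and $(1+\eta)$-fPE allocation can be computed in polynomial time \cite[Theorem~2]{shah}. One might hope for a scheme whose envy factor grows much more slowly as $\eta$ tends to zero. The next proposition, proved in the appendix, lets us rule this out.

\begin{proposition}\label{pro:gap}
Let all disvaluations be powers of two between $1$ and $D$, and let $0<\eta\leq 1/(4nm^2D^2)$. Then each $(1+\eta)$-fPE allocation without empty bundles is fPE.
\end{proposition}

The instances of Theorem~\ref{thm:main} have $D\leq n^7$ and $n<m\leq n^2$, so $4nm^2D^2\leq n^{20}$. As $m>n$, none of their $\alpha$-1EF allocations has an empty bundle. This gives the first part of the following corollary. The second part follows with $\eta=n^{-20}$ and $\varepsilon=1/20$.

\begin{corollary}\label{cor:approx}
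With additive valuations for bads and any fixed $\varepsilon\in(0,1/4]$, computing an $n^{1/4-\varepsilon}$-1EF and $(1+n^{-20})$-fPE allocation is PPAD-hard. Hence, unless PPAD is tractable, no algorithm returns an $\eta^{-1/100}$-1EF and $(1+\eta)$-fPE allocation, for each given $\eta\in(0,1)$, in time polynomial in the input size and $1/\eta$.
\end{corollary}

\section{Conclusions}

We studied how well 1EF can be approximated by fPE allocations of additive bads. Although the factor $1$ is always attainable, reaching the factor $n^{1/4-\varepsilon}$ is PPAD-complete, even with polynomially bounded valuations. So, unless PPAD is tractable, no polynomial algorithm for goods can be adapted to bads in a way that keeps fPE and loses only a subpolynomial factor in fairness. The result also separates one removal from two, since two removals admit the factor $2$ in polynomial time.

Two questions remain open. The first is the exact exponent, which lies between $1/4$ and $1$. The second is whether a constant factor is tractable with integral PE in place of fPE. Our reduction does not decide this, because it relies on improvements that trade fractions of anchors.

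\section{Appendix: remarks}

\noindent\emph{Proof of Remark~\ref{rem:weights}.} If \eqref{eq:support} holds, then $A$ minimizes $\sum_i 2^{y_i}d_i(Z_i)$ over all fractional allocations $Z$. Hence it is fPE.

Conversely, \eqref{eq:support} is the system of difference constraints
\[
y_i-y_j\leq\log\bigl(d_j(o)/d_i(o)\bigr)\qquad (i,j\in N,\ o\in A_i),
\]
whose right-hand sides are integers. The Bellman--Ford algorithm finds an integer solution unless there is a negative cycle. Such a cycle consists of distinct agents $i_1,\ldots,i_\ell$ and bads $o_t\in A_{i_t}$ such that, with $i_{\ell+1}=i_1$,
\begin{equation}\label{eq:cycle}
\rho=\prod_{t=1}^{\ell}\frac{d_{i_{t+1}}(o_t)}{d_{i_t}(o_t)}<1.
\end{equation}
Given such a cycle, move a fraction $\xi_t$ of $o_t$ from $i_t$ to $i_{t+1}$. We choose $\xi_1>0$ sufficiently small, and set $\xi_{t+1}d_{i_{t+1}}(o_{t+1})=\xi_t\,d_{i_{t+1}}(o_t)$ for $t<\ell$. The disvaluation of $i_1$ falls by $(1-\rho)\,\xi_1d_{i_1}(o_1)$, and all other disvaluations are unchanged. So $A$ is not fPE.\qed

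\section{Appendix: propositions}

\noindent\emph{Proof of Proposition~\ref{pro:gap}.} Let $A$ be such an allocation. The disvaluation vectors of fractional allocations form a polytope. It is disjoint from the open set of vectors $t$ with $(1+\eta)t_i<d_i(A_i)$ for all $i$. A separating hyperplane gives weights $w_i\geq 0$ with $\max_i w_i=1$ such that
\[
\sum_{o\in O}p(o)\geq\frac{W}{1+\eta},\qquad\text{where } p(o)=\min_j w_jd_j(o)\text{ and } W=\sum_i w_id_i(A_i).
\]
No bundle is empty, so $1\leq W\leq mD$. Thus $1/2\leq\sum_o p(o)\leq mD\min_j w_j$. It follows that $p(o)\geq 1/(2mD)$ for each $o$.

The numbers $w_id_i(o)-p(o)$ for $o\in A_i$ are non-negative. They sum to $W-\sum_o p(o)\leq\eta mD$. Hence, for all $i,j\in N$ and $o\in A_i$,
\[
w_id_i(o)\leq(1+2\eta m^2D^2)\,p(o)\leq\Bigl(1+\frac{1}{2n}\Bigr)w_jd_j(o).
\]
The weights cancel along a cycle, so each product of the form in \eqref{eq:cycle} is at least $(1+1/(2n))^{-n}>1/2$. As it is a power of two, it is at least $1$. The system \eqref{eq:support} therefore has a solution, and $A$ is fPE.\qed

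\end{document}
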